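# On the Deterioration of the Lasso Under Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-case predictive performance of the Lasso is known to worsen when superfluous orthonormal predictors are added to a sparse model. Correlated predictors allow a smaller regularization parameter and can lower the minimax risk, so one might hope that a suitable design avoids this deterioration. We prove that none does. For every design matrix of rank $r$ and every $2\le p_0\le r$, there is a model with $p_0$ true predictors in which the optimally tuned Lasso has loss at least $c\sigma^2p_0\log(er/p_0)/n$ with high probability, where $c$ is an absolute constant. No eigenvalue, incoherence or normalization condition is needed. Orthonormal designs attain this order, so up to a constant they are the most favorable designs for the Lasso. For designs of full column rank, the bound extends to every coercive convex penalty that ignores signs. The bound is not information-theoretic: we construct an invertible design on which best subset selection pays no logarithmic factor. The same design shows that the bound fails when there is only one true predictor.

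*Key words and phrases:* Lasso, Oracle Inequalities, Correlated Predictors, Lower Bounds.

## 1. Introduction

A regularized regression estimate $\hat\beta_\lambda$ is a minimizer of

$$\tfrac12\|y-X\beta\|^2+\lambda\,Pen(\beta),\tag{1.1}$$

where $X$ is a deterministic $n\times p$ matrix, $\|\cdot\|$ is the Euclidean norm and $\lambda\ge0$. The choice $Pen(\beta)=\|\beta\|_1$ gives the Lasso. Throughout, $y=\mu+\varepsilon$ with $\mu=X\beta_0$ and $\varepsilon\sim N(0,\sigma^2I_n)$. The vector $\beta_0$ is $p_0$-sparse, meaning that it has at most $p_0$ non-zero entries. Performance is measured by the loss

$$L_p(\lambda)=\|X(\hat\beta_\lambda-\beta_0)\|^2/n .$$

Under restricted eigenvalue conditions, oracle inequalities bound this loss, at a suitable deterministic $\lambda$, by a multiple of $\sigma^2p_0\log(ep/p_0)/n$ (Bellec, Lecué and Tsybakov, 2018, sharpening Bickel, Ritov and Tsybakov, 2009).

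Flynn, Hurvich and Simonoff (2017) pointed out that upper bounds do not reveal what superfluous predictors actually cost. They studied the optimal loss $L_p(\lambda_p^*)=\inf_{\lambda\ge0}L_p(\lambda)$, which no data-dependent choice of $\lambda$ can beat. They compared it with the optimal loss $L_{p_0}(\lambda_{p_0}^*)$ based on the true predictors alone. For orthonormal predictors, they proved that the first exceeds the second with positive probability, and they found this probability exactly when $p_0=1$.

It is not clear that such deterioration should occur for all designs. Strong correlations allow the Lasso to use a much smaller $\lambda$, which can improve its predictions (Hebiri and Lederer, 2013; Dalalyan, Hebiri and Lederer, 2017). They can also lower the minimax risk (Abramovich and Grinshtein, 2010).

Existing lower bounds leave the question open.

- Minimax bounds of order $\sigma^2p_0\log(ep/p_0)/n$ require conditions on the sparse eigenvalues of $X$ (Raskutti, Wainwright and Yu, 2011; Bellec, Lecué and Tsybakov, 2018).
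- Candès and Plan (2009), Dalalyan, Hebiri and Lederer (2017) and Zhang, Wainwright and Jordan (2017) construct particular designs on which the Lasso does badly.
- Lecué and Shang (2026) give two-sided bounds on the estimation error for diagonal covariance matrices.
- The closest work is Bellec (2018); see also van de Geer (2018). Bellec's lower bound on the "large signal bias" holds for every design, but it vanishes as $\lambda\to0$. His "noise barrier" covers small $\lambda$, but the logarithmic bounds derived from it again use sparse eigenvalues.

We show that the order $\sigma^2p_0\log(er/p_0)/n$, where $r$ is the rank of $X$, is a lower bound on the worst-case optimal loss for every $X$. To our knowledge, no earlier lower bound gives the logarithmic factor without conditions on the design.

Section 2 states the lower bounds and the lemmas behind them. Section 3 constructs a design that marks the limits of these results, and Section 4 discusses what remains open. The proofs are in the appendices.

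## 2. Theoretical Results

Let $x_1,\dots,x_p$ be the columns of $X$, and write

$$\Delta_r=p_0\log(er/p_0).$$

The penalty is the Lasso penalty unless stated otherwise.

**Theorem 2.1.** *There is an absolute constant $c>0$ with the following property. Let $X$ be any matrix of rank $r$, and let $2\le p_0\le r$. There is a vector $b$ with exactly $p_0$ non-zero entries such that, for $\beta_0=tb$ and all sufficiently large $t$,*

$$\Pr\left(L_p(\lambda_p^*)\ge\frac{c\,\sigma^2\Delta_r}{n}\right)\ge1-e^{-c\Delta_r}.\tag{2.1}$$

The columns may have any lengths, so the theorem also covers the weighted Lasso with any fixed positive weights.

The order in (2.1) cannot be improved. Take $r$ orthonormal columns, let the remaining columns be copies of the first, and set $\lambda^2=2\sigma^2\log(r/p_0)$. Soft thresholding has risk at most $\sigma^2+\lambda^2$ at any coordinate and at most $\sigma^2e^{-\lambda^2/(2\sigma^2)}$ at a zero coordinate. The expected loss is therefore at most $2\sigma^2\Delta_r/n$. Combining this with Theorem 2.1, there is an absolute $c'>0$ such that, for all $2\le p_0\le r\le\min(n,p)$,

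$$c'\,\frac{\sigma^2\Delta_r}{n}\;\le\;\inf_{\operatorname{rank}X=r}\ \sup_{\beta_0\ p_0\text{-sparse}}E\,L_p(\lambda_p^*)\;\le\;2\,\frac{\sigma^2\Delta_r}{n}.\tag{2.2}$$

The theorem also gives the amount of deterioration.

**Corollary 2.2.** *In the setting of Theorem 2.1, for every $\tau\ge3$,*

$$\Pr\left(L_p(\lambda_p^*)>\frac c\tau\log\Big(\frac{er}{p_0}\Big)\,L_{p_0}(\lambda_{p_0}^*)\right)\ge1-e^{-c\Delta_r}-e^{-\tau p_0/8}.$$

Thus, along any sequence of designs with $r/p_0\to\infty$, there are sparse models whose optimal loss ratio tends to infinity in probability.

When $p>n$ the rank stops growing. If the columns are in general position, however, the lower bound continues to grow with $p$, and the constants can be made explicit.

**Theorem 2.3.** *Let $2\le p_0\le k\le p$, and suppose that every $k$ columns of $X$ are linearly independent. There is a $p_0$-sparse $b$ such that, for $\beta_0=tb$,*

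$$\liminf_{t\to\infty}E\,L_p(\lambda_p^*)\ge\frac{\sigma^2}{n}\min\left\{k-p_0,\ \frac{\lfloor p_0/2\rfloor}{20}\log\frac{p}{2p_0}-\frac25\right\}.$$

If the entries of $X$ are drawn from a joint density, one can almost surely take $k=\min(n,p)$.

The logarithmic cost is not special to the $l_1$ norm. Call a penalty $Pen:\mathbb R^p\to[0,\infty)$ *sign-invariant* if it depends only on $|\beta_1|,\dots,|\beta_p|$. Call it *symmetric* if it is also unchanged by permuting the coordinates.

**Theorem 2.4.** *There is an absolute constant $c>0$ such that the following holds whenever $X$ has rank $p$ and $2\le p_0\le p/4$.*

*(a) Let $Pen$ be convex and sign-invariant, with $Pen(\beta)\to\infty$ as $\|\beta\|\to\infty$. It may depend on $X$. Then (2.1) holds, with $r=p$, for some $p_0$-sparse $\beta_0$.*

*(b) There are a single $p_0$-sparse $\beta_0$ and an event of probability at least $1-e^{-c\Delta_p}$ on which $L_p(\lambda)\ge c\sigma^2\Delta_p/n$ for all $\lambda\ge0$ and all symmetric convex penalties.*

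Part (a) includes the group Lasso. In part (b), an oracle that knows $\beta_0$ and $y$ may choose the penalty itself, for example both parameters of the elastic net or all $p$ weights of a sorted $l_1$ norm.

The proofs rest on three lemmas. Let $V$ be the column space of $X$. Only the projection of $y$ onto $V$ affects the minimizers of (1.1). We may therefore assume that $\varepsilon=\sigma g$, where $g$ is standard normal in $V$.

Let $K=-K$ be a convex body in $V$. Let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $h(z)=\max_{v\in K}z^Tv$ be the dual norm. For non-zero $x\in V$ and $0<\alpha\le1$, define the closed convex cone

$$N_\alpha(x)=\{z\in V:\ z^Tx\ge\alpha\,\|x\|_K\,h(z)\},$$

and put

$$d_\alpha(x)=\operatorname{dist}(g,N_\alpha(x)),\qquad\delta_\alpha(x)=E\,d_\alpha(x)^2.$$

For the Lasso we use $K_X=\operatorname{conv}\{\pm x_1,\dots,\pm x_p\}$. In that case $\|x\|_K=\min\{\|b\|_1:Xb=x\}$ and $h(z)=\|X^Tz\|_\infty$.

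The first lemma is a version of the familiar description of low-noise risk by cones (Oymak and Hassibi, 2016).

**Lemma 2.5.** *Let $K=K_X$ and $\mu=tx$ with $x\ne0$. For every realization of the noise,*

$$\liminf_{t\to\infty}\,nL_p(\lambda_p^*)\ge\sigma^2d_1(x)^2 .$$

The second lemma is the main step. It assumes no relation between $\|\cdot\|_K$ and the Euclidean norm, which is why no eigenvalue condition appears in our results.

**Lemma 2.6.** *Let $M\ge2$, and let $w_1,\dots,w_M\in K$ satisfy $\|w_i-w_j\|_K\ge\theta>0$ for $i\ne j$. For every $\alpha\in(0,1]$ there is a pair $i\ne j$ such that*

$$\log M\le\left(\frac{5\,\delta_\alpha(w_i-w_j)}{\alpha^2}+2\right)\log\left(1+\frac6{\alpha\theta}\right).$$

The idea is as follows. Each pair of points comes with a vector that separates them. We select the pair whose vector is longest, since shrinkage causes the most bias there. If the loss $\delta$ is small even for this pair, then a small amount of shrinkage must remove almost all of the noise. These two effects are analogues of the large signal bias and the noise barrier of Bellec (2018).

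All the other separating vectors are no longer than the selected one. As a result, one linear map into $O(\delta)$ dimensions keeps all $M$ points apart, with no union bound over pairs. A volume comparison then gives $\log M=O(\delta)$.

This last step follows the proof of Lemma 2.4 in Foucart et al. (2010). That lemma, like the bound of Linial and Novik (2006) for neighborly polytopes, bounds the dimension of a space from below. Lemma 2.6 bounds the smaller quantity $\delta_1$, which is the statistical dimension of a single tangent cone in the sense of Amelunxen et al. (2014).

The third lemma supplies the points for an arbitrary design.

**Lemma 2.7.** *There are absolute constants $c_1,\theta>0$ with the following property. If $X$ has rank $r$ and $2\le p_0\le r$, then $K=K_X$ contains $M\ge e^{c_1\Delta_r}$ points such that the difference of any two has $K$-norm at least $\theta$ and is a linear combination of at most $p_0$ columns.*

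**Example.** Consider an ANOVA model with $F\ge2$ binary factors and all of their interactions. Suppose that every cell contains at least one observation. The $2^F-1$ predictors are then linearly independent, however unbalanced the design and whichever two values code each factor. By Theorem 2.1, some model with only two non-zero effects has expected optimal loss at least a constant times $\sigma^2F/n$. Least squares on those two effects has expected loss $2\sigma^2/n$.

## 3. A Trigonometric Design

This section shows that several natural strengthenings of the results above are false. Let $n=p\ge2f+1$. Let $P$ be the orthogonal projection onto the space of vectors $(q(2\pi j/p))_{j=1}^p$, where $q$ is a real trigonometric polynomial of degree at most $f$. This space has dimension $2f+1$. For $0<\eta\le1$, define

$$X=P+\eta(I-P).\tag{3.1}$$

This matrix is invertible. It is also circulant, so its columns have equal length.

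**Theorem 3.1.** *Let $1\le p_0\le f$, and let $\eta$ be sufficiently small in terms of $p$ and $f$. For the design (3.1) and a $p_0$-sparse $\beta_0$, the expected loss is at most $8(f+1)\sigma^2/n$ in each of the following cases.*

*(a) The estimator is the optimally tuned Lasso, and the non-zero entries of $\beta_0$ have a common sign.*

*(b) The estimator is the optimally tuned Lasso, $f\ge128$, and any two indices in the support of $\beta_0$ are at cyclic distance at least $2p/f$.*

*(c) The estimator is the optimally tuned Lasso, and $\|\beta_0\|_1\le\sigma/(2\eta\sqrt p)$.*

*(d) The estimator is best subset selection of size $p_0$.*

*(e) The estimator is (1.1), optimally tuned, where $Pen$ is a certain norm depending only on $p$, $f$ and $p_0$.*

Part (a) with $f=p_0=1$ gives an expected optimal loss of at most $16\sigma^2/n$ for every $p\ge3$. Hence the condition $p_0\ge2$ in Theorem 2.1 is necessary. Part (a) also shows that the vector $b$ must be allowed to have both signs.

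A uniformly random support satisfies the separation condition in (b) with probability at least $1-2p_0^2/f$, by a union bound over pairs. Thus Theorem 2.1 does not hold for most supports. Part (c) shows that the required signal strength must depend on the design.

Parts (d) and (e), with $f=p_0$, give an expected loss of at most $16\sigma^2p_0/n$ for all $p_0$-sparse vectors. On this design the minimax risk has no logarithmic factor, yet the Lasso pays one. In particular, Theorem 2.1 cannot be deduced from a minimax lower bound. Part (e) also shows that sign-invariance cannot be dropped from Theorem 2.4.

## 4. Discussion

The deterioration that Flynn, Hurvich and Simonoff (2017) found for orthonormal predictors occurs for every design of large rank, once there are two true predictors. By (2.2), the orthonormal case is the mildest one up to a constant. Correlation can help the Lasso for weak signals, for signals of one sign and for typical supports. It cannot lower the order of the worst-case loss over all sparse signals.

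Our results concern the order of growth, and the constants are small. For designs of full column rank and even $p_0$, Theorem 2.3 and the upper bound in (2.2) differ by a factor that tends to 80 as $p/p_0\to\infty$. We do not know the best constant. We also do not know whether Theorem 2.4 holds for rank-deficient designs with $r$ in place of $p$.

## Appendix A: Technical Results

We use three published results.

**(R1)** (Gordon, 1988; see Chandrasekaran et al., 2012, Theorem 3.2.) Let $T$ be a non-empty closed subset of the unit sphere of $V$. Let $G:V\to\mathbb R^m$ have independent standard normal entries in an orthonormal basis. Then

$$E\min_{v\in T}\|Gv\|\ge\frac m{\sqrt{m+1}}-E\max_{v\in T}g^Tv .$$

**(R2)** (Foucart et al., 2010, Lemma 2.3.) For positive integers $s<J$, there is a family of at least $(J/(4s))^{s/2}$ subsets of $\{1,\dots,J\}$, each of size $s$, any two of which share fewer than $s/2$ elements.

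**(R3)** (Elton, 1983; see also Mendelson and Vershynin, 2003.) There is an absolute $\gamma\in(0,1)$ with the following property. Suppose that $v_1,\dots,v_J$ lie in the unit ball of a real normed space with norm $\|\cdot\|_K$. Suppose also that $E\|\sum_i\xi_iv_i\|_K\ge J/16$, where the $\xi_i$ are independent uniform signs. Then there is a set $I$ with $|I|\ge\gamma J$ such that $\|\sum_{i\in I}a_iv_i\|_K\ge\gamma\sum_{i\in I}|a_i|$ for all real $a_i$.

Throughout this appendix, $s=\lfloor p_0/2\rfloor$, so that $p_0/3\le s\le p_0/2$.

**Lemma A.1.** *Let $d=d_\alpha(x)$ and $\delta=\delta_\alpha(x)$. Then $\delta\ge1/2$ and $\Pr(d^2\le\delta/32)\le e^{-\delta/64}$.*

*Proof.* The cone $N_\alpha(x)$ lies in the half-space $\{z:z^Tx\ge0\}$, so $d\ge(-g^Tx/\|x\|)_+$. Hence $\delta\ge1/2$ and $D=E\,d\ge(2\pi)^{-1/2}$. Since $d$ is a 1-Lipschitz function of $g$, the Gaussian Poincaré inequality gives $\delta\le D^2+1\le8D^2$. By Gaussian concentration,

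$$\Pr(d^2\le\delta/32)\le\Pr(d\le D/2)\le e^{-D^2/8}\le e^{-\delta/64}.\qquad\square$$

*Proof of Lemma 2.5.* The fitted vector $\hat\mu=X\hat\beta_\lambda$ minimizes $\frac12\|y-v\|^2+\lambda\|v\|_K$ over $v\in V$. With $z=y-\hat\mu$, the optimality conditions are $h(z)\le\lambda$ and $z^T\hat\mu=\lambda\|\hat\mu\|_K$. Consequently, $\hat\mu$ is the fit for some $\lambda\ge0$ if and only if

$$z^T\hat\mu\ge h(z)\,\|\hat\mu\|_K.\tag{A.1}$$

For the "if" part, take $\lambda=h(z)$ and note that the reverse inequality always holds.

Choose $t_i\to\infty$ and fits $\hat\mu_i$ whose errors $v_i=\hat\mu_i-t_ix$ have squared norms converging to the limit inferior. That limit is at most $\|\varepsilon\|^2$, which is the value at $\lambda=0$. We may therefore assume that $v_i\to v$. Dividing (A.1) by $t_i$ gives

$$(\varepsilon-v_i)^T(x+v_i/t_i)\ge h(\varepsilon-v_i)\,\|x+v_i/t_i\|_K .$$

In the limit, $\varepsilon-v\in N_1(x)$. Hence $\|v\|\ge\sigma d_1(x)$. $\square$

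*Proof of Lemma 2.6.*

**Step 1: separating vectors.** Fix a pair $i\ne j$ and let $x=w_i-w_j$. Let $z(g)$ be the Euclidean projection of $g$ onto $N_\alpha(x)$. This cone contains a non-zero vector $z_0$, namely a supporting functional of $K$ at $x/\|x\|_K$. Moreover, $z(g)\ne0$ whenever $g^Tz_0>0$. Thus $\rho_{ij}=E\,h(z(g))$ is positive. Put $u_{ij}=E\,z(g)/\rho_{ij}$. Jensen's inequality and the definition of the cone give

$$h(u_{ij})\le1,\qquad u_{ij}^T(w_i-w_j)\ge\alpha\|w_i-w_j\|_K.\tag{A.2}$$

**Step 2: the extremal pair.** Select a pair that maximizes $\|u_{ij}\|$, and call the maximum $U$. Write $z(\cdot)$, $\rho$, $u$ and $\delta=\delta_\alpha(w_i-w_j)$ for the quantities belonging to this pair. Let $R(g)=g-z(g)$, and define

$$z_-=\frac{z(g)-z(-g)}2,\qquad R_\pm=\frac{R(g)\pm R(-g)}2 .$$

Then $g=z_-+R_-$. Since $g$ and $-g$ have the same law, $E\,h(z_-)\le\rho$. The parallelogram identity gives $E\|R_+\|^2+E\|R_-\|^2=\delta$. Also $E\,R_+=-\rho u$, so

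$$\rho^2U^2+E\|R_-\|^2\le\delta.\tag{A.3}$$

**Step 3: reducing the dimension.** Let

$$T=\{v\in V:\ \|v\|=1,\ \|v\|_K\le2U/\alpha\}.$$

By (A.2), $T$ contains $(w_i-w_j)/\|w_i-w_j\|$, so it is non-empty. For $v\in T$ we have $g^Tv\le(2U/\alpha)h(z_-)+\|R_-\|$. By (A.3) and the Cauchy–Schwarz inequality,

$$E\max_{v\in T}g^Tv\le\frac2\alpha\,\rho U+\big(E\|R_-\|^2\big)^{1/2}\le\sqrt{(1+4/\alpha^2)\,\delta}\le\frac{\sqrt{5\delta}}\alpha .$$

Take $m=\lceil5\delta/\alpha^2\rceil+1$. Then $m/\sqrt{m+1}>\sqrt{m-1}\ge\sqrt{5\delta}/\alpha$. By (R1), some linear map $G:V\to\mathbb R^m$ has a kernel disjoint from $T$. For this map,

$$U\|v\|\le\tfrac\alpha2\|v\|_K\qquad\text{for all }v\in\ker G.\tag{A.4}$$

**Step 4: counting.** Now let $i\ne j$ be any pair, let $x=w_i-w_j$, and let $v\in\ker G$. Using (A.2), then $\|u_{ij}\|\le U$, and then (A.4),

$$\alpha\|x\|_K\le u_{ij}^T(x-v)+u_{ij}^Tv\le\|x-v\|_K+U\|v\|\le\|x-v\|_K+\tfrac\alpha2\big(\|x\|_K+\|x-v\|_K\big).$$

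Hence $\|x-v\|_K\ge\alpha\|x\|_K/(2+\alpha)\ge\alpha\theta/3$.

The quotient space $V/\ker G$, with the quotient norm, has dimension at most $m$. The images of the $w_i$ lie in its unit ball and are at distance at least $\alpha\theta/3$ from each other. The open balls of radius $\alpha\theta/6$ around them are disjoint and lie in the ball of radius $1+\alpha\theta/6$. Comparing volumes gives $M\le(1+6/(\alpha\theta))^m$. Since $m\le5\delta/\alpha^2+2$, the lemma follows. $\square$

*Proof of Lemma 2.7.* Let $C_0=(4/\gamma)^4$ and $\theta=\min(\gamma,1/8)$. All distances in this proof are measured in $\|\cdot\|_K$.

First suppose that $r\le C_0p_0$. Let $V_0$ be the span of $p_0$ independent columns, and take a maximal subset of $K\cap V_0$ with pairwise distances at least $1/2$. The balls of radius $1/2$ around these points cover $K\cap V_0$, so comparing volumes in $V_0$ gives $M\ge2^{p_0}$. This suffices, because $\Delta_r\le p_0\log(eC_0)$.

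Now suppose that $r>C_0p_0$. Put $q=\lceil\sqrt{r/s}\,\rceil$ and $J=qs$.

**Case 1: some list $v_1,\dots,v_J$ of columns, with repetitions allowed, satisfies $E\|\sum_i\xi_iv_i\|_K\ge J/16$.** Let $I$ be given by (R3). Then

$$\frac{|I|}{4s}\ge\frac\gamma4\sqrt{r/s}\ge(r/s)^{1/4}>1.$$

By (R2), there are $M\ge(r/s)^{s/8}$ subsets $A\subset I$ of size $s$ whose pairwise symmetric differences have more than $s$ elements. The points $w_A=s^{-1}\sum_{i\in A}v_i$ lie in $K$. By (R3), their pairwise distances are at least $\gamma$.

**Case 2: there is no such list.** We use Maurey's sampling argument (Pisier, 1981). Every $v\in K$ is the mean of a random vector $Z$ with values in $\{\pm x_1,\dots,\pm x_p\}$. For independent copies $Z_1,\dots,Z_J$, symmetrization gives

$$E\Big\|v-\frac1J\sum_{i=1}^JZ_i\Big\|_K\le\frac2J\,E\Big\|\sum_{i=1}^J\xi_iZ_i\Big\|_K\le\frac18 .$$

Let $W$ be the set of averages of $s$ signed columns, with repetitions allowed. Splitting the $Z_i$ into $q$ blocks of size $s$ shows that $v$ is within $1/8$ of an average of $q$ elements of $W$.

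Let $w_1,\dots,w_M$ be a maximal subset of $W$ with pairwise distances at least $1/8$. Then every $v\in K$ is within $1/4$ of an average of $q$ of the $w_i$, again with repetitions allowed. So $M^q$ translates of $K/4$ cover $K$, which forces $M^q\ge4^r$. Since $q\le2\sqrt{r/s}$,

$$\log M\ge s\sqrt{r/s}\,\log2\ge\frac s8\log(r/s).$$

In both cases each difference involves at most $2s\le p_0$ columns. Also, since $r/p_0\ge e$,

$$\log M\ge\frac s8\log\frac rs\ge\frac{p_0}{24}\log\frac r{p_0}\ge\frac{\Delta_r}{48}.\qquad\square$$

*Proof of Theorem 2.1.* Apply Lemma 2.6 with $\alpha=1$ to the points of Lemma 2.7. By Lemma A.1, $5\delta_1+2\le9\delta_1$. We obtain a non-zero $x=Xb'$, with $b'$ being $p_0$-sparse, such that $\delta_1(x)\ge c_2\Delta_r$ for an absolute $c_2>0$.

The cone $N_1(x)$ is generated by those vertices of the polytope $\{z\in V:h(z)\le1\}$ that maximize $z^Tx$. A vertex that is not a maximizer for $x$ is not a maximizer for any sufficiently close vector. We can therefore choose $b$ near $b'$, with exactly $p_0$ non-zero entries, such that $Xb\ne0$ and $N_1(Xb)\subset N_1(x)$. Then $d_1(Xb)\ge d_1(x)$.

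For $\beta_0=tb$, Lemma 2.5, Fatou's lemma and Lemma A.1 give

$$\liminf_{t\to\infty}\Pr\Big(nL_p(\lambda_p^*)>\frac{c_2\sigma^2\Delta_r}{32}\Big)\ge\Pr\Big(d_1(x)^2>\frac{\delta_1(x)}{32}\Big)\ge1-e^{-c_2\Delta_r/64}.$$

Take $c=c_2/65$. $\square$

*Proof of Corollary 2.2.* Taking $\lambda=0$ shows that $nL_{p_0}(\lambda_{p_0}^*)/\sigma^2$ is at most a chi-squared variable with at most $p_0$ degrees of freedom. For $\tau\ge3$, Markov's inequality applied to $e^{\chi^2/4}$ gives

$$\Pr(\chi^2_{p_0}\ge\tau p_0)\le2^{p_0/2}e^{-\tau p_0/4}\le e^{-\tau p_0/8}.$$

Combine this with (2.1). $\square$

*Proof of Theorem 2.3.* We may assume that $p>2p_0$, since otherwise the bound is negative. Let $K=K_X$. By Lemma 2.5 and Fatou's lemma, it suffices to find a $p_0$-sparse $b$ for which $\delta_1(Xb)$ is at least the stated minimum.

First suppose that $\|Xb\|_K=\|b\|_1$ for all $p_0$-sparse $b$. Take the sets $A$ from (R2) with $J=p$. The points $s^{-1}\sum_{j\in A}x_j$ have pairwise distances at least 1. Lemma 2.6 with $\alpha=\theta=1$ gives a pair with

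$$\frac s2\log\frac p{2p_0}\le(5\delta_1+2)\log7\le10\delta_1+4 .$$

This gives the second term of the minimum.

Otherwise, some $p_0$-sparse $b$ satisfies $x=Xb=Xa$ with $\|a\|_1=\|x\|_K<\|b\|_1$. Here $x\ne0$, because $b\ne0$ and $p_0\le k$. The non-zero null vector $a-b$ has at least $k+1$ non-zero entries, so $a$ has at least $k+1-p_0$.

Every $z\in N_1(x)$ satisfies $\sum_ja_jx_j^Tz\ge\|a\|_1\|X^Tz\|_\infty$. This forces $\operatorname{sgn}(a_j)\,x_j^Tz=h(z)$ whenever $a_j\ne0$. Any $k+1-p_0$ of these columns are independent, so $N_1(x)$ lies in a subspace of $V$ of codimension $k-p_0$. Hence $\delta_1(x)\ge k-p_0$. $\square$

*Proof of Theorem 2.4.* Take the $M$ sets $A$ from (R2) with $J=p$. Since $p\ge4p_0$,

$$\log M\ge\frac{p_0}6\log\frac p{2p_0}\ge\frac{p_0}{12}\log\frac p{p_0}\ge\frac{\Delta_p}{24}.$$

For (a), let $B=\{b:Pen(b)\le t\}$. For (b), let $B=\{b:\|b\|_\infty\le t,\ \|b\|_1\le st\}$. In each case choose $t$ so large that $K=XB$ contains the Euclidean ball in $V$ of radius $2\sigma\sqrt{\Delta_p}$ centered at zero. Since $X$ is injective, $\|Xb\|_K=\|b\|_B$. We will use the fact that a convex sign-invariant function is non-decreasing in each $|b_j|$.

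*Choice of $\beta_0$.* In (a) we use the device of Lozanovskii (1969). Let $a^A$ maximize $\prod_{j\in A}b_j$ over non-negative $b\in B$ supported on $A$. Its entries on $A$ are positive, and the first-order condition gives $\sum_{j\in A}b_j/a^A_j\le s$ for all such $b$. By monotonicity,

$$\|b\|_B\ge\frac1s\sum_{j\in A}\frac{|b_j|}{a^A_j}\qquad\text{for all }b\in\mathbb R^p .$$

Therefore $\|a^A-a^{A'}\|_B\ge|A\setminus A'|/s>1/2$ for $A\ne A'$. In (b), let $a^A$ equal $t$ on $A$ and zero elsewhere. Then $a^A\in B$ and $\|a^A-a^{A'}\|_B>1$.

Apply Lemma 2.6 to the points $Xa^A$, with $\alpha=1/8$ and $\theta=1/2$. Together with Lemma A.1, it gives a pair with $\delta_{1/8}(X(a^A-a^{A'}))\ge c_3\Delta_p$ for an absolute $c_3>0$. In (a), let $\beta_0$ be the positive multiple of $a^A-a^{A'}$ with $\|\beta_0\|_B=2$. In (b), let $\beta_0=2(a^A-a^{A'})$. In both cases $\beta_0$ is $p_0$-sparse and $\|\mu\|_K\le4$.

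*The bound.* Let $\hat\beta$ minimize (1.1) for some $\lambda\ge0$, and put $\hat\mu=X\hat\beta$ and $z=y-\hat\mu$. Suppose that $\|\hat\mu-\mu\|\le\sigma\sqrt{\Delta_p}$. Then $\|\hat\beta-\beta_0\|_B\le1/2$.

We claim that $Pen(b)\le Pen(\hat\beta)$ for all $b\in B$. In (a) this holds because $\hat\beta\notin B$. In (b), $\hat\beta$ has at least $s$ entries of absolute value at least $t$. The extreme points of $B$ have $s$ entries equal to $\pm t$ and all others zero. Symmetry and monotonicity give the claim at these points, and convexity extends it to $B$.

Since $X^Tz\in\lambda\,\partial Pen(\hat\beta)$, the claim implies that $z^TXb\le z^T\hat\mu$ for all $b\in B$. Thus

$$h(z)\le z^T\hat\mu\le z^T\mu+h(z)/2 .$$

It follows that $z^T\mu\ge\|\mu\|_Kh(z)/8$, that is, $z\in N_{1/8}(\mu)$. Since $\hat\mu-\mu=\varepsilon-z$, we have shown that in all cases

$$nL_p(\lambda)\ge\sigma^2\min\{\Delta_p,\ d_{1/8}(\mu)^2\}.$$

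The right-hand side does not depend on $\lambda$, and in (b) it does not depend on the penalty. Lemma A.1 completes the proof. $\square$

## Appendix B: Proofs for the Trigonometric Design

A vector lies in $\ker P$ exactly when its discrete Fourier coefficients at frequencies $-f,\dots,f$ vanish. By the Vandermonde determinant, no non-zero $(2f+1)$-sparse vector has this property.

Let $\hat\beta$ be any estimate with $\|y-X\hat\beta\|\le\|y-X\beta_0\|$, and put $v=\hat\beta-\beta_0$. Since $\|Pv\|\le\|Xv\|$,

$$\|Xv\|^2\le2\varepsilon^TXv\le2\|P\varepsilon\|\,\|Xv\|+2\eta\|\varepsilon\|\,\|v\|.\tag{B.1}$$

**Lemma B.1.** *Let $H$ be a closed cone, not necessarily convex, that does not depend on $\eta$ and satisfies $H\cap\ker P=\{0\}$. If $v\in H$ and (B.1) holds, then $E\|Xv\|^2\le8(f+1)\sigma^2$, provided $\eta$ is sufficiently small in terms of $H$, $p$ and $f$.*

*Proof.* By compactness there is a $\kappa<\infty$ with $\|v\|\le\kappa\|Pv\|$ on $H$. Then (B.1) gives $\|Xv\|\le2\|P\varepsilon\|+2\eta\kappa\|\varepsilon\|$. Hence

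$$(E\|Xv\|^2)^{1/2}\le2\sigma\big(\sqrt{2f+1}+\eta\kappa\sqrt p\big),$$

which is at most $2\sigma\sqrt{2f+2}$ for small $\eta$. $\square$

*Proof of Theorem 3.1.* When $Pen$ is a norm, let $\hat\beta$ be the least squares estimate subject to $Pen(\beta)\le Pen(\beta_0)$. It satisfies (B.1). With $K=X\{b:Pen(b)\le1\}$, its residual obeys $z^T\hat\mu=h(z)\|\mu\|_K\ge h(z)\|\hat\mu\|_K$. The criterion (A.1) applies to any norm, so $\hat\beta$ lies on the regularization path. Its loss is therefore an upper bound on the optimal loss.

Only finitely many cones appear below, so one choice of $\eta$ serves for all of them.

**(a)** Let $S$ be the support of $\beta_0$. The inequality $\|\beta_0+v\|_1\le\|\beta_0\|_1$ places $v$ in

$$H=\Big\{v:\ \sum_{j\in S}\operatorname{sgn}(\beta_{0j})\,v_j+\sum_{j\notin S}|v_j|\le0\Big\}.\tag{B.2}$$

We may take the common sign to be positive. The argument that follows is that of Fuchs (2005) and Donoho and Tanner (2005).

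If $v\in H\cap\ker P$, then $\sum_jv_j=0$. By (B.2), this forces $v_j\ge0$ for $j\notin S$. The vector with entries $\prod_{i\in S}\{1-\cos(2\pi(j-i)/p)\}$ lies in the range of $P$, vanishes on $S$ and is positive elsewhere. Since $v$ is orthogonal to it, $v$ vanishes off $S$. Thus $v$ is $p_0$-sparse, and so $v=0$. Lemma B.1 applies.

**(b)** Corollary 1.4 of Candès and Fernandez-Granda (2014) states that, under these conditions, $\beta_0$ is the unique minimizer of $\|b\|_1$ subject to $Pb=P\beta_0$. If the cone (B.2) contained a non-zero $v\in\ker P$, then $\beta_0+tv$ would be another minimizer for small $t>0$. So Lemma B.1 applies.

**(c)** Here $\|v\|\le2\|\beta_0\|_1$. Using $2\|P\varepsilon\|\|Xv\|\le2\|P\varepsilon\|^2+\|Xv\|^2/2$ in (B.1) gives

$$\|Xv\|^2\le4\|P\varepsilon\|^2+8\eta\|\varepsilon\|\,\|\beta_0\|_1 .$$

The expectation of the right-hand side is at most $4(2f+1)\sigma^2+4\sigma^2$.

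**(d)** Best subset selection satisfies (B.1). Apply Lemma B.1 with $H$ the set of $2p_0$-sparse vectors.

**(e)** Let $\nu>0$ be the minimum of $\|Pv\|$ over $2p_0$-sparse unit vectors. For each set $S$ of size $p_0$, define the seminorms

$$\phi_S(b)=\min_{\operatorname{supp}(a)\subset S}\|P(b-a)\|,\qquad\Phi_S(b)=\|Pb\|+\sum_{S'\ne S}\phi_{S'}(b),$$

where $S'$ also ranges over sets of size $p_0$. Both seminorms vanish on $\ker P$. Put

$$Pen(b)=\max_S\big\{\Phi_S(b)+\nu\|b_{S^c}\|\big\}.$$

This is a norm, since $Pen(b)=0$ forces $b$ to be a $p_0$-sparse element of $\ker P$.

Let $\beta_0$ be supported in a set $S_0$ of size $p_0$. The definition of $\nu$ gives $\nu\|(\beta_0)_{S^c}\|\le\phi_S(\beta_0)$ for every $S$. Also $\phi_{S_0}(\beta_0)=0$. Hence

$$Pen(\beta_0)\le\|P\beta_0\|+\sum_S\phi_S(\beta_0)=\Phi_{S_0}(\beta_0).$$

On the other hand,

$$Pen(\beta_0+v)\ge\Phi_{S_0}(\beta_0)-\Phi_{S_0}(v)+\nu\|v_{S_0^c}\| .$$

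So $Pen(\beta_0+v)\le Pen(\beta_0)$ places $v$ in the closed cone $H=\{v:\nu\|v_{S_0^c}\|\le\Phi_{S_0}(v)\}$. Any element of $H\cap\ker P$ is supported in $S_0$ and is therefore zero. Lemma B.1 applies. $\square$

## References

Abramovich, F. and Grinshtein, V. (2010). MAP model selection in Gaussian regression. *Electron. J. Stat.* **4** 932–949.

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3** 224–294.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* **46** 3603–3642.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37** 1705–1732.

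Candès, E. J. and Fernandez-Granda, C. (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* **67** 906–956.

Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* **37** 2145–2177.

Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.* **12** 805–849.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23** 552–581.

Donoho, D. L. and Tanner, J. (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA* **102** 9446–9451.

Elton, J. (1983). Sign-embeddings of $l_1^n$. *Trans. Amer. Math. Soc.* **279** 113–124.

Flynn, C. J., Hurvich, C. M. and Simonoff, J. S. (2017). On the sensitivity of the Lasso to the number of predictor variables. *Statist. Sci.* **32** 88–105. arXiv:1403.4544.

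Foucart, S., Pajor, A., Rauhut, H. and Ullrich, T. (2010). The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* **26** 629–640.

Fuchs, J.-J. (2005). Sparsity and uniqueness for some specific under-determined linear systems. In *Proc. IEEE ICASSP*.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* **1317** 84–106.

Hebiri, M. and Lederer, J. (2013). How correlations influence Lasso prediction. *IEEE Trans. Inform. Theory* **59** 1846–1854.

Lecué, G. and Shang, Z. (2026). Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

Linial, N. and Novik, I. (2006). How neighborly can a centrally symmetric polytope be? *Discrete Comput. Geom.* **36** 273–281.

Lozanovskii, G. Ya. (1969). On some Banach lattices. *Siberian Math. J.* **10** 419–431.

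Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* **152** 37–55.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* **16** 965–1029.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5. École Polytechnique.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57** 6976–6994.

van de Geer, S. (2018). On tight bounds for the Lasso. arXiv:1804.00989.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11** 752–799.
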